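\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Filter windup and the price of exponential convergence in mean for quantum spin-$\frac12$ systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Amini and Mason showed that a continuously measured spin-$\frac12$ system can be stabilized by feeding back the state of a filter with a wrong initial condition and wrong parameters. We ask what fidelity these feedbacks maintain under a weak Lindblad perturbation which the filter ignores and for which the target is not stationary. For every feedback in their class, the long-run average infidelity approaches $\min\{q_*,\frac12\}$ as the perturbation becomes small, where $q_*$ is the stationary infidelity without control. Thus arbitrarily weak spontaneous emission from the target costs half of the fidelity. For thermal relaxation we also compute the limiting time profile of the loss. We then consider all bounded causal controllers, for measurement strength $M$ and detection efficiency $\eta<1$. If a controller makes the mean infidelity of the unperturbed system decay at rate $\lambda$, its long-run infidelity is at least $\min\{q_*,\lambda/(2\eta M)\}$ in the same limit. For $\lambda<\eta M/2$ the constant $\lambda/(2\eta M)$ is sharp: it is approached by controllers which know the unperturbed parameters but not the perturbation.
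\end{abstract}

\section{Introduction}
A continuous non-demolition measurement drives a quantum system to a random eigenstate of the measured observable, and feedback can be used to choose that eigenstate. For spin systems, global stabilization was obtained in~\cite{vHSM,MvH} and almost sure exponential stabilization in~\cite{LAM19}. Exponential convergence in mean was obtained in~\cite{CSR} with inputs driven by white noise.

Liang, Amini and Mason~\cite{LAM20} proved that, for spin-$\frac12$ systems, almost sure exponential stabilization persists when the filter has a wrong initial state and wrong parameters in a large range. Extensions to higher dimensions are given in~\cite{LAM21,LA}. Unmodelled Hamiltonian and dissipative terms are allowed in~\cite{LOT,LD}, provided that they leave the target invariant. Much less is known without this proviso, which excludes relaxation of the target and an offset of the control field. For open-loop stabilization, \cite[Proposition~3.4]{LOT} gives a long-time error bound which vanishes with the perturbation. For feedback, the same paper gives estimates in probability. To our knowledge the long-run fidelity has not been determined, and non-invariant targets are listed as an open direction in~\cite{LD,review}. General lower bounds on the steady-state infidelity, such as~\cite{OMG}, vanish with the noise for the present model.

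Our question comes from a detail of~\cite{LAM20}. The system--filter pair has a spurious equilibrium, at which the filter is at the target and the system is in the orthogonal state. This equilibrium is unstable, but the bound on the exit time in the proof of~\cite[Lemma~3]{LAM20} grows with the logarithm of the filter's initial confidence. In the unperturbed model this only affects a transient. If the system can leave the target, the delay recurs, and the filter has been gaining confidence in the meantime. \emph{What fraction of the time is then spent near the spurious equilibrium, and can a fast controller avoid this loss?}

In this paper we answer both questions. Let $q_*$ be the stationary infidelity of the perturbed system without control.
\begin{itemize}
\item For all feedbacks of~\cite{LAM20} and all actual and estimated parameters, the long-run infidelity under a small perturbation which moves the target is close to $\min\{q_*,\frac12\}$, while the filter reports an infidelity close to zero (Theorem~\ref{thm:half}). In the limit, the feedback does no better than the better of applying no control and randomizing the state.
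\item For thermal relaxation, the loss develops on the time scale of the relaxation. Its limiting profile depends neither on the feedback nor on the measurement or filter parameters (Theorem~\ref{thm:profile}).
\item If $\eta<1$, any bounded causal controller whose unperturbed mean infidelity is $O(e^{-\lambda t})$ has long-run infidelity at least $\min\{q_*,\lambda/(2\eta M)\}$, up to an error which vanishes with the perturbation (Theorem~\ref{thm:lower}).
\item If the unperturbed parameters are known, any bounded controller with a rate larger than $\lambda$ can be modified so that it has rate $\lambda$ and loses at most about $\lambda/(2\eta M)$ under all small perturbations (Theorem~\ref{thm:upper}).
\end{itemize}

The mechanism is related to integrator windup and to the divergence of Kalman filters designed without process noise~\cite{Fitz}. The change of measure in Theorem~\ref{thm:lower} is in the spirit of the lower bound for switching bandits in~\cite{GM}. Testing the innovations to detect a model failure is also classical~\cite{MP}. Lemma~\ref{lem:fid} is a perturbed form of the submartingale property of the fidelity between two filters~\cite{AMR,LAMest}.

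\paragraph{Notations}
The closed unit ball of $\mathbb R^3$ is denoted by $\B$, and $e:=(0,0,1)$. For $v=(x,y,z)$ we set $v_\perp:=(x,y,0)$ and $\Delta_v:=1-|v|^2$. The time average of a process $f$ is $\av f_t:=\frac1t\int_0^tf_s\,ds$. The letter $C$ denotes constants which may change from line to line.

\section{System description}
We identify $\rho=(\mathbf 1+x\sigma_x+y\sigma_y+z\sigma_z)/2$ with $v=(x,y,z)\in\B$. As in the computations of~\cite{LAM20}, the target is $e$. The \emph{infidelity} is $q:=(1-z)/2$. The actual state $v_t$, the record $Y_t$ and the estimated state $\hat v_t$ satisfy
\begin{align}
dv_t&=\big(Av_t+u_tRv_t+K(v_t)\big)dt+a\,g(v_t)\,dW_t,\qquad dY_t=dW_t+az_t\,dt,\label{sys}\\
d\hat v_t&=\big(\hat A\hat v_t+u_tR\hat v_t\big)dt+\hat a\,g(\hat v_t)\,(dY_t-\hat a\hat z_t\,dt),\label{fil}
\end{align}
where
\begin{itemize}
\item $W$ is a standard Wiener process and $u$ is the control;
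\item $Av:=(-\omega y-\frac M2x,\ \omega x-\frac M2y,\ 0)$, $Rv:=(z,0,-x)$, $g(v):=e-zv$ and $a:=\sqrt{\eta M}$, with frequency $\omega\ge0$, measurement strength $M>0$ and efficiency $\eta\in(0,1]$;
\item $\hat A$ and $\hat a$ are built in the same way from estimates $\hat\omega\ge0$, $\hat M>0$, $\hat\eta\in(0,1]$, and we write $\hat q:=(1-\hat z)/2$;
\item the \emph{perturbation} $K(v)=K_0v+K(0)$ is the Bloch form of a time-independent Lindblad generator. Its size is $\|K\|:=\max_\B|K|$.
\end{itemize}
For $K=0$ this is the model of~\cite{LAM20}. We call $K$ \emph{leaking} if $K(e)\ne0$. Since the flow of $K$ preserves $\B$,
\begin{equation}\label{inward}
n\cdot K(n)\le0\quad\text{whenever }|n|=1.
\end{equation}

\begin{lemma}\label{lem:K}
We have $v\cdot K(v)\le2\|K\|\Delta_v$ on $\B$. If $K$ is leaking, then $\dot v=Av+K(v)$ has a unique equilibrium $v_*$, and $v_*\in\B\setminus\{e\}$. In that case, with $m:=e\cdot v_*$, there is a linear form $\phi$ such that
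\begin{equation}\label{poisson}
d\phi(v_t)=\big(z_t-m+u_t\phi(Rv_t)\big)dt+a\,\phi(g(v_t))\,dW_t.
\end{equation}
\end{lemma}
\begin{proof}
The operator norm of $K_0$ is at most $\|K\|$, so $v\cdot K(v)$ is $2\|K\|$-Lipschitz on $\B$. The first claim follows from~\eqref{inward}.

Adding~\eqref{inward} at $n$ and $-n$ shows that the quadratic form of $K_0$ is nonpositive. Suppose that $A+K_0$ is singular. As $v\cdot Av=-\frac M2|v_\perp|^2$, its kernel is spanned by $e$, and $K_0e=0$. The quadratic form of $K_0$ then depends only on $v_\perp$, and~\eqref{inward} reads $n\cdot K(0)+O(|n_\perp|^2)\le0$. Taking $n=\pm e$, and then $n$ near $e$, gives $K(0)=0$. Hence $K(e)=0$.

For leaking $K$ the equilibrium is therefore unique and different from $e$. It lies in $\B$ because it is the limit of the time averages of a trajectory in $\B$. The form $\phi(v):=e\cdot(A+K_0)^{-1}v$ satisfies $\phi(Av+K(v))=z-m$, which gives~\eqref{poisson}.
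\end{proof}

For leaking $K$ we set $q_*:=(1-m)/2>0$. An offset $\gamma\neq0$ of the control field corresponds to $K=\gamma R$ and $q_*=\frac12$. Thermal relaxation at rate $\gamma>0$ corresponds to
\begin{equation}\label{thermal}
K(v)=-\gamma\,(x/2,\ y/2,\ z-m),\qquad m\in[-1,1).
\end{equation}
The case $m=-1$, where $q_*=1$, is spontaneous emission from the target.

\section{Basic stochastic tools}
We write $\mathscr LF$ for the drift in It\^o's formula for $F$. Three elementary facts will be used.
\begin{itemize}
\item[\textbf{F1}] If the quadratic variation of a continuous local martingale $N$ is almost surely $O(t)$, then $\sup_{s\le t}|N_s|=o(t)$ almost surely.
\item[\textbf{F2}] Let $dX=b\,dt+\sigma\,dW$ with $b$ bounded and $|\sigma|\le C|X|$. Then, almost surely, $b_t=0$ for almost every $t$ such that $X_t=0$. To see this, apply It\^o's formula to $\epsilon\arctan(X/\epsilon)$ and let $\epsilon\to0$.
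\item[\textbf{F3}] Let $\Xi$ and $\Gamma\ge0$ be continuous on a compact set, with $\Xi\le0$ on $\{\Gamma=0\}$. For each $\delta>0$ there is $C_\delta$ such that $\Xi\le\delta+C_\delta\Gamma$.
\end{itemize}

A \emph{controller} is a bounded, progressively measurable functional of $Y$. The closed loop~\eqref{sys} is defined for any controller by the reference probability method~\cite{BG}. Let $Y$ be a Wiener process under $\mathbb Q$, and let $\mathcal L_t$ be the Lindblad generator with Bloch form $A+u_tR+K$. One solves the linear equation
\begin{equation}\label{linear}
d\varsigma_t=\mathcal L_t(\varsigma_t)\,dt+\tfrac a2(\sigma_z\varsigma_t+\varsigma_t\sigma_z)\,dY_t,\qquad\varsigma_0=\rho_0,
\end{equation}
and sets $\rho_t=\varsigma_t/\mathrm{Tr}\,\varsigma_t$. The law $\PP^K_{v_0}$ of the record has density $\mathrm{Tr}\,\varsigma_t$ with respect to $\mathbb Q$ up to time $t$. We omit the indices when they are clear.

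In particular, $\E^K_{v_0}q_t=\E_{\mathbb Q}(\varsigma_t)_{22}$ is an affine function of $v_0$ with values in $[0,1]$. Hence, for all $t$,
\begin{equation}\label{affine}
\E^K_vq_t\le2\,\E^K_0q_t,\qquad|\E^K_vq_t-\E^K_{(1-\epsilon)v}q_t|\le\epsilon .
\end{equation}
Under $\mathbb Q$ the input does not depend on $K$. Gronwall's inequality in $L^2(\mathbb Q)$ therefore gives, for a fixed controller,
\begin{equation}\label{finite}
|\E^K_vq_t-\E^0_vq_t|\le C_T\|K\|\qquad(t\le T,\ v\in\B,\ \|K\|\le1).
\end{equation}

\begin{definition}
A controller \emph{has rate} $\lambda>0$ if there is $C_0$ such that $\E^0_vq_t\le C_0e^{-\lambda t}$ for all $v\in\B$ and $t\ge0$.
\end{definition}

\section{Windup of the estimated filter}
In this section $u_t=u(\hat v_t)$, and we make the assumptions on the feedback of~\cite[Theorem~3]{LAM20}.
\begin{itemize}
\item[\textbf{H}:] $u\in\mathcal C(\B)\cap\mathcal C^1(\B\setminus\{e\})$, $u(-e)\ne0$, and $|u(\hat v)|\le C\hat q^{\,\alpha}$ for some $\alpha>\frac12$.
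\end{itemize}
We may assume $\alpha\le1$, and we set $\beta:=\alpha-\frac12$. No relation between the actual and the estimated parameters is required.

Let $\ell:=-\log\hat q\ge0$. It\^o's formula gives
\[
d\ell=\Big(a\hat a(1+\hat z)z+\frac{\hat a^2}2(1-\hat z^2)-\frac{u\hat x}{1-\hat z}\Big)dt+\hat a(1+\hat z)\,dW.
\]
Since $|\hat x|\le2\sqrt{\hat q}$, we can write
\begin{equation}\label{integrator}
d\ell_t=(2a\hat a\,z_t+r_t)\,dt+\hat a(1+\hat z_t)\,dW_t,\qquad|r_t|\le C\hat q_t^{\,\beta},
\end{equation}
with $C$ independent of $K$. These coefficients are bounded, so a solution with $\hat v_0\ne e$ never reaches $\hat v=e$. Away from that set the coefficients of~\eqref{sys}--\eqref{fil} are locally Lipschitz, so such a solution is unique and strong Markov.

Equation~\eqref{integrator} suggests the result. The filter integrates $z$. After the system has spent a long time at $e$ and jumped to $-e$, an equally long time passes before $\ell$ comes down and the control acts again. The next three lemmas make this precise.

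\begin{lemma}\label{lem:reach}
Assume \textbf{H}, and let $K$ be arbitrary and $\hat v_0\ne e$.
\begin{itemize}
\item[(i)] Almost surely, $\hat v_t\ne-e$ for almost every $t$.
\item[(ii)] If $z_0,\hat z_0>-1$, every neighborhood of $(e,e)$ is reached with positive probability.
\item[(iii)] Almost surely, $\sup_t\ell_t=\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
At $\hat v=-e$ the drift of $\hat x$ is $-u(-e)\ne0$. Thus (i) follows from \textbf{F2}.

Along the flow of the diffusion field $(ag(v),\hat ag(\hat v))$ we have $\dot z=a(1-z^2)$ and $\dot{\hat z}=\hat a(1-\hat z^2)$. Under the assumption of (ii), this flow is in the given open neighborhood at some time $\tau$. By Girsanov's theorem, adding the drift $n$ to $W$ on $[0,\tau/n]$ gives an equivalent law. The drift field is bounded and the diffusion field is Lipschitz. So under this law the state at time $\tau/n$ tends in probability, as $n\to\infty$, to the value of the flow at time $\tau$. This proves (ii).

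The same argument and (i) show that $\{\ell>L\}$ is reached with positive probability from every point of the compact set $\{\ell\le L\}$. The probability of entering this open set before a given time is lower semicontinuous in the initial state. For some fixed time it is therefore bounded below on $\{\ell\le L\}$, and the Markov property gives (iii).
\end{proof}

\begin{lemma}\label{lem:stat}
Assume \textbf{H} and $K=0$. Every stationary weak solution of~\eqref{sys}--\eqref{fil} in $\B\times\B$ is concentrated on the two points $(\pm e,e)$.
\end{lemma}
\begin{proof}
The events $\{\hat v_t\ne e\}$ increase with $t$ and have equal probabilities, so they coincide almost surely. Suppose that their probability is positive. After conditioning, we have a stationary solution with $\hat q_t>0$ for all $t$. Stationarity implies $\PP(\hat q_t\to0)=0$.

Fix $0<p<\min\{1,a/\hat a\}$ and set $S:=q+\hat q^{\,p}>0$. We have
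\[
dq=\tfrac12ux\,dt-a(1+z)q\,dW,\qquad|ux|\le CS^{\alpha+1/2}.
\]
By~\eqref{integrator}, $\mathscr L\hat q^{\,p}/\hat q^{\,p}\to-2p\hat a(a-p\hat a)<0$ as $S\to0$. The diffusion coefficient of $S$ is $-a(1+z)q-p\hat a(1+\hat z)\hat q^{\,p}$, whose modulus is at least a constant times $S$ for small $S$. Hence there are $c,s_0>0$ such that $\mathscr L\sqrt S\le-c\sqrt S$ on $\{S\le s_0\}$. By the supermartingale inequality, a solution starting in $\{S<s_0/4\}$ stays in $\{S<s_0\}$ and converges to $(e,e)$ with probability at least $\frac12$.

By Lemma~\ref{lem:reach}(ii), our stationary solution must therefore have $z_0=-1$ or $\hat z_0=-1$ almost surely. The second event has probability zero by Lemma~\ref{lem:reach}(i). So $v_t\equiv-e$, and the equation for $x$ forces $u_t\equiv0$. Then $d\operatorname{artanh}\hat z=\hat a\,dY=\hat a(dW-a\,dt)$, which contradicts stationarity.

Thus $\hat v_t\equiv e$ and $u_t\equiv0$. Now $z$ is a bounded stationary martingale, so its diffusion coefficient $a(1-z^2)$ vanishes.
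\end{proof}

\begin{lemma}\label{lem:avg}
Assume \textbf{H}. Let $f\ge0$ be continuous on $\B\times\B$ with $f(\pm e,e)=0$, and let $\delta>0$. There are $T_0,\varepsilon_0>0$ such that, whenever $\|K\|\le\varepsilon_0$ and $\hat v_0\ne e$,
\[
\E\av{f(v,\hat v)}_T\le\delta\quad\text{for all }T\ge T_0,\qquad\limsup_{t\to\infty}\av{f(v,\hat v)}_t\le\delta\quad a.s.
\]
\end{lemma}
\begin{proof}
We use the Krylov--Bogolyubov argument. If the first claim fails, there are $K_n\to0$, $T_n\to\infty$ and solutions with $\E\av f_{T_n}>\delta$. Shift the $n$th solution by an independent time, uniform on $[0,T_n]$. The resulting laws on path space are tight, since the coefficients are uniformly bounded. Any limit is stationary. It solves the martingale problem for $K=0$, since the coefficients are continuous and converge uniformly. It also satisfies $\E f(v_0,\hat v_0)\ge\delta$, contrary to Lemma~\ref{lem:stat}.

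By the Markov property, the average of $f$ over $[jT_0,(j+1)T_0]$ has conditional mean at most $\delta$ given the past. The strong law for bounded martingale differences gives the second claim.
\end{proof}

\begin{theorem}\label{thm:half}
Consider~\eqref{sys}--\eqref{fil} with a feedback satisfying \textbf{H}, any $v_0\in\B$ and any $\hat v_0\ne e$.
\begin{itemize}
\item[(i)] If $K$ is leaking and $q_*<\frac12$, then almost surely $\av q_t\to q_*$ and $\frac1t\log\hat q_t\to-2a\hat a(1-2q_*)$.
\item[(ii)] For every $\delta>0$ there is $\varepsilon_0>0$, independent of the initial states, such that for every leaking $K$ with $q_*\ge\frac12$ and $\|K\|\le\varepsilon_0$,
\[
\limsup_{t\to\infty}\big|\av q_t-\tfrac12\big|\le\delta\quad\text{and}\quad\limsup_{t\to\infty}\av{\hat q}_t\le\delta\qquad a.s.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Set $X:=\ell-2a\hat a\,\phi(v)$, which differs from $\ell$ by a bounded process. By~\eqref{poisson} and~\eqref{integrator},
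\[
dX_t=(2a\hat a\,m+\tilde r_t)\,dt+\sigma_t\,dW_t,\qquad|\tilde r_t|\le C_Ke^{-\beta X_t},\quad|\sigma_t|\le C_K.
\]

In case (i) we have $m>0$. Choose $L$ such that $|\tilde r|\le a\hat am$ on $\{X\ge L\}$. For small $c>0$, the process $e^{-cX}$ has nonpositive drift on this set. The probability of returning to $L$ from a level at least $L'>L$ is thus at most $e^{-c(L'-L)}$. By Lemma~\ref{lem:reach}(iii) every level is exceeded, so almost surely $X_t>L$ for all large $t$. Then \textbf{F1} gives $X_t\to\infty$. Hence $r_t,\tilde r_t\to0$ and $\ell_t/t\to2a\hat am$. Equation~\eqref{integrator} now gives $\av z_t\to m$.

In case (ii) we have $m\le0$. Given $\epsilon>0$, choose $L>X_0$ such that $|\tilde r|\le\epsilon$ on $\{X\ge L\}$. Integrating from the last time before $t$ at which $X\le L$, and using \textbf{F1}, we get $X_t\le L+\epsilon t+o(t)$. Since $\ell\ge0$, it follows that $\ell_t/t\to0$. By~\eqref{integrator},
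\[
2a\hat a\,|\av z_t|\le C\av{\hat q^{\,\beta}}_t+o(1),
\]
where $C$ does not depend on $K$. Both claims follow from Lemma~\ref{lem:avg} with $f=\hat q^{\,\beta}\ge\hat q$.
\end{proof}

Next we show that the loss is already present after one relaxation time.

\begin{theorem}\label{thm:profile}
Assume \textbf{H}, fix $v_0\in\B$ and $\hat v_0\ne e$, and let $K$ be given by~\eqref{thermal} with $m$ fixed. For every $s>0$,
\[
\lim_{\gamma\downarrow0}\E\av q_{s/\gamma}=\frac12-\frac{Z_m(s)}{2s},
\]
where $Z_m$ is the Lipschitz function determined by $Z_m(0)=0$ and
\begin{equation}\label{laplace}
\int_0^\infty e^{-ps}\,dZ_m(s)=\frac2{\sqrt{m^2+4p(p+1)}-m},\qquad p>0.
\end{equation}
For spontaneous emission, $Z_{-1}(s)=1-e^{-s}$.
\end{theorem}
\begin{proof}
Fix $p>0$, and let $\mu$ be the positive root of $\mu(\mu-m)=p(p+1)$. For $X\ge0$ define
\[
f_1(X):=\frac{1-e^{-\mu X}}{p+1},\qquad f_0:=\frac{f_1'+mf_1}p .
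\]
These functions and their derivatives are bounded, and $f_0'=(p+1)f_1-1$. Let $X:=\gamma\ell/(2a\hat a)$ and $F:=f_0(X)+f_1(X)z$. We use~\eqref{integrator} and $dz=-(ux+\gamma(z-m))dt+a(1-z^2)dW$. Since $f_1(X)\le C\gamma\ell$,
\begin{align*}
\gamma^{-1}\mathscr LF&=(f_0'+f_1'z)z-f_1(z-m)+O\big(\gamma+|r|+\ell|u|+1-z^2\big)\\
&=pF-z+O\big(\gamma+\hat q^{\,\beta}+1-z^2\big).
\end{align*}
Apply Dynkin's formula to $e^{-p\gamma t}F$, and Lemma~\ref{lem:avg} to $f=\hat q^{\,\beta}+1-z^2$. As $\gamma\downarrow0$ we obtain
\[
\int_0^\infty\gamma e^{-p\gamma t}\,\E z_t\,dt\longrightarrow f_0(0)=\frac1{\mu-m},
\]
which is the right-hand side of~\eqref{laplace}. The functions $s\mapsto\gamma\int_0^{s/\gamma}\E z_t\,dt$ are $1$-Lipschitz. They converge to $Z_m$ by the Arzel\`a--Ascoli theorem and uniqueness of the Laplace transform. For $m=-1$ the transform equals $1/(p+1)$.
\end{proof}

\section{The price of exponential convergence in mean}
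We now consider arbitrary controllers. Given a controller, let $w_t$ be the filter which has the exact parameters, ignores $K$, and starts from the maximally mixed state:
\begin{equation}\label{nominal}
dw_t=(Aw_t+u_tRw_t)\,dt+a\,g(w_t)(dY_t-a\zeta_t\,dt),\qquad w_0=0.
\end{equation}
Here $\zeta:=e\cdot w$, and we set $\bar q:=(1-\zeta)/2$. The controller need not use $w$. Under $\PP^0_0$ we have $w=v$.

We compare $v$ and $w$ through one minus their fidelity,
\[
I:=\tfrac12\big(1-v\cdot w-\sqrt{\Delta_v\Delta_w}\big)\in[0,1],
\]
which vanishes only for $v=w$. The continuous function
\[
\Gamma:=(1-\zeta^2)I+(z+\zeta)^2I^2
\]
vanishes exactly on the diagonal and at the two points $(v,w)=\pm(e,-e)$.

\begin{lemma}\label{lem:fid}
Let $|v_0|<1$ and $\varepsilon:=\|K\|$. For any controller, $v_t$ and $w_t$ stay in the open ball, and
\begin{equation}\label{dI}
dI=(2\varepsilon-h)\,dt-a(z+\zeta)I\,dW,\qquad\text{where }h\ge a^2(1-\zeta^2)I.
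\end{equation}
Moreover, for a stochastic integral $N$ with bounded integrand,
\begin{equation}\label{budget}
a^2\int_0^t\Gamma\,ds\le\int_0^t\big(h+a^2(z+\zeta)^2I^2\big)ds\le6\varepsilon t+2+N_t.
\end{equation}
\end{lemma}
\begin{proof}
Let $\kappa:=(1-\eta)M$. We have $v\cdot g(v)=z\Delta_v$ and $|g(v)|^2=|v_\perp|^2+(1-z^2)\Delta_v$. It\^o's formula yields
\begin{align}
d\log\Delta_v&=\Big(\frac{\kappa|v_\perp|^2-2v\cdot K(v)}{\Delta_v}-a^2(1+z^2)\Big)dt-2az\,dW,\nonumber\\
d\log\Delta_w&=\Big(\frac{\kappa|w_\perp|^2}{\Delta_w}-a^2(1-\zeta^2)-2a^2z\zeta\Big)dt-2a\zeta\,dW.\label{logdet}
\end{align}
By Lemma~\ref{lem:K} both drifts are bounded below, so the boundary is not reached. For $G:=1-v\cdot w$ and $P:=\sqrt{\Delta_v\Delta_w}$ we find
\begin{align*}
dG&=\big(\kappa\,v_\perp\cdot w_\perp-a^2(1-\zeta^2)G-w\cdot K(v)\big)dt-a(z+\zeta)G\,dW,\\
dP&=P\Big(\frac{\kappa|v_\perp|^2}{2\Delta_v}+\frac{\kappa|w_\perp|^2}{2\Delta_w}-a^2(1-\zeta^2)-\frac{v\cdot K(v)}{\Delta_v}\Big)dt-a(z+\zeta)P\,dW.
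\end{align*}
In the drift of $I=(G-P)/2$, the terms containing $\kappa$ have a nonpositive sum, by the inequality between arithmetic and geometric means. Those containing $K$ sum to at most $2\varepsilon$, by Lemma~\ref{lem:K}. This proves~\eqref{dI}. It\^o's formula for $3I-I^2\in[0,2]$ then gives~\eqref{budget}.
\end{proof}

The process
\[
D_t:=\frac{a^2}2\int_0^t(z_s-\zeta_s)^2\,ds
\]
measures the evidence in the record against the unperturbed model. The next lemma shows that this evidence can only be collected by spending time away from the target.

\begin{lemma}\label{lem:evidence}
Let $\eta<1$ and $U,\delta>0$. There is $\varepsilon_0>0$ such that, for every controller bounded by $U$, every $K$ with $\|K\|\le\varepsilon_0$ and every $|v_0|<1$,
\[
\frac{D_t}{2a^2}\le\int_0^tq_s\,ds+\delta t+o(t)\qquad a.s.
\]
\end{lemma}
\begin{proof}
Below, $C$ depends only on $U,\omega,M,\eta$. Let
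\[
\xi:=-\log\Delta_w\ge0,\qquad\Theta:=(1-\zeta^2)e^\xi=1+|w_\perp|^2/\Delta_w\ge1.
\]
Since $\kappa>0$, integration of~\eqref{logdet} and \textbf{F1} give
\begin{equation}\label{Theta}
\int_0^t\Theta\,ds\le(1+3a^2/\kappa)\,t+o(t).
\end{equation}

Fix a smooth $\chi:[-1,1]\to[0,1]$ equal to $1$ on $[-1,-\frac12]$ and to $0$ on $[0,1]$. The drift and the diffusion coefficient of $\chi(\zeta_t)$ are bounded by $C(1-\zeta^2)$. For $L\ge1$ let $b(\xi):=\xi-L(1-e^{-\xi/L})$. Then
\[
0\le b\le\min\{\xi,\xi^2/(2L)\},\qquad0\le b'\le\min\{1,\xi/L\},\qquad0\le b''\le1/L.
\]
The function $\theta(w):=\chi(\zeta)b'(\xi)=\chi(\zeta)(1-\Delta_w^{1/L})$ is continuous on $\B$. By~\eqref{logdet} and these bounds,
\[
\mathscr L\big(\chi(\zeta)b(\xi)\big)\le2a^2\theta z\zeta+C\Theta/L.
\]
The squared diffusion coefficient of $\chi(\zeta)b(\xi)$ is at most $C(1+\xi^2(1-\zeta^2))\le C\Theta$. As $\chi b\ge0$, we deduce from~\eqref{Theta} and \textbf{F1} that
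\begin{equation}\label{south}
-\int_0^t\theta z\zeta\,ds\le Ct/L+o(t).
\end{equation}

Choose $L$ such that $C/L\le\delta/3$ in~\eqref{south}, and set
\[
\Xi:=\tfrac14(z-\zeta)^2+\theta z\zeta-q.
\]
This function vanishes at $(v,w)=\pm(e,-e)$. On the diagonal it equals $\theta\zeta^2-(1-\zeta)/2$, which is nonpositive because $\theta\le1$ and $\theta=0$ for $\zeta\ge0$. By \textbf{F3}, $\Xi\le\delta/3+C_\delta\Gamma$. Integrate this inequality, use~\eqref{budget} and~\eqref{south}, and choose $\varepsilon_0$ with $6C_\delta\varepsilon_0/a^2\le\delta/3$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\eta<1$ and $U,\delta>0$. There is $\varepsilon_0=\varepsilon_0(\delta,U,\omega,M,\eta)>0$ with the following property. If a controller bounded by $U$ has rate $\lambda$, then for every leaking $K$ with $\|K\|\le\varepsilon_0$ and every $v_0\in\B$,
\[
\liminf_{t\to\infty}\E^K_{v_0}\av q_t\ \ge\ \min\Big\{q_*,\frac\lambda{2\eta M}\Big\}-\delta.
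\]
If $|v_0|<1$, the same bound holds almost surely for $\liminf_t\av q_t$.
\end{theorem}
\begin{proof}
Take $\varepsilon_0$ from Lemma~\ref{lem:evidence}. By Fatou's lemma and~\eqref{affine}, it suffices to prove the almost sure statement.

We first show that $w$ stays near the target while the evidence is small. By Girsanov's theorem, the density of $\PP^0_0$ with respect to $\PP^K_{v_0}$ up to time $t$ is $e^{-\Lambda_t}$, where
\[
\Lambda_t=D_t+a\int_0^t(z-\zeta)\,dW=D_t+o(t).
\]
Hence $\E^K_{v_0}(e^{-\Lambda_t}\bar q_t)=\E^0_0q_t\le C_0e^{-\lambda t}$. Let $0<\lambda'<\lambda''<\lambda$. Then $\int_0^\infty e^{\lambda''t-\Lambda_t}\bar q_t\,dt$ is almost surely finite, and therefore
\begin{equation}\label{frozen}
\int_0^\infty\mathbf 1_{\{D_t<\lambda't\}}\,\bar q_t\,dt<\infty\qquad a.s.
\end{equation}

Next we show that the control has no average effect while $w$ is near the target. The first coordinate $w_x$ of $w$ has drift $u\zeta+O(|w_\perp|)$ and diffusion coefficient $O(|w_\perp|)$, and $|w_\perp|\le2\sqrt{\bar q}$. By~\eqref{poisson},
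\[
\big|\mathscr L\big(\phi(v)-w_x\,\phi(Rv)\big)-(z-m)\big|\le C_K\sqrt{\bar q}.
\]
The function on the left and its diffusion coefficient are bounded. Thus, uniformly in $s\in[0,t]$,
\begin{equation}\label{noeffect}
\Big|\int_s^t(q-q_*)\Big|\le C_K\Big(t\int_s^t\bar q\Big)^{1/2}+o(t).
\end{equation}

Let $s$ be the last time in $[0,t]$ at which $D_s\ge\lambda's$. It exists because $D_0=0$. By~\eqref{frozen}, $\int_s^t\bar q$ is bounded in $t$, so the right-hand side of~\eqref{noeffect} is $o(t)$. Applying Lemma~\ref{lem:evidence} on $[0,s]$, we obtain
\[
\int_0^tq\ \ge\ \frac{\lambda'}{2a^2}\,s+q_*(t-s)-\delta t-o(t).
\]
Divide by $t$, let $t\to\infty$, and then let $\lambda'\uparrow\lambda$.
\end{proof}

The constant $\lambda/(2\eta M)$ is approached by restarting a given controller once the evidence permits it.

\begin{theorem}\label{thm:upper}
Let $\eta\in(0,1]$, and suppose that a controller $u^\circ$ bounded by $U$ has rate $\lambda_0$. For all $\lambda\in(0,\lambda_0)$ and $\delta>0$, there are $\varepsilon_0>0$ and a controller bounded by $U$, with rate $\lambda$, such that
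\[
\limsup_{t\to\infty}\E^K_{v_0}\av q_t\le\frac\lambda{2\eta M}+\delta
\]
for all $\|K\|\le\varepsilon_0$ and $v_0\in\B$. This controller uses $\omega,M,\eta$, but not $K$ or $v_0$.
\end{theorem}
\begin{proof}
\emph{Construction.} Let $\lambda':=\lambda+a^2\delta$, and let $T$ be a large integer. Divide time into blocks $B_j=[(j-1)T,jT)$. A \emph{run} started at time $kT$ applies $u^\circ$ to the record $Y_{kT+\cdot}-Y_{kT}$ until the next run starts. The first run starts at time $0$. A block is \emph{young} if it is among the first $T$ blocks of its run, and \emph{old} otherwise.

The controller computes the filter~\eqref{nominal}, which is never reset, and the innovations $\nu_j:=\int_{B_j}(dY-a\zeta\,dt)$. It starts a new run at time $nT$ if
\[
\text{(a)}\quad\sum_{j\le n}\nu_j^2\ge2\lambda'nT^2,\qquad\text{or}\qquad\text{(b)}\quad B_n\text{ is old and }\int_{B_n}\bar q\,dt>1.
\]

\emph{The rate.} By~\eqref{affine} it suffices to work under $\PP^0_0$. There $\bar q=q$, and the $\nu_j$ are independent $\mathcal N(0,T)$ variables. For large $T$, Chernoff's inequality bounds the probability of (a) by
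\[
\big(2\lambda'Te^{1-2\lambda'T}\big)^{n/2}\le e^{-\lambda nT}.
\]
Let $\varrho_k$ be the probability that a run starts at $kT$, and let $C_0$ be the prefactor of $u^\circ$. Conditioning at time $kT$ gives
\begin{equation}\label{run}
\E\big(q_t;\ \text{the run in progress at }t\text{ started at }kT\big)\le\varrho_kC_0e^{-\lambda_0(t-kT)}.
\end{equation}
We bound the probability of (b) by Markov's inequality and~\eqref{run}, and obtain
\[
\varrho_ne^{\lambda nT}\le1+\Big(\frac{C_0e^{\lambda T}}{\lambda_0}\sum_{i\ge T}e^{-(\lambda_0-\lambda)iT}\Big)\max_{k<n}\varrho_ke^{\lambda kT}.
\]
For large $T$ the factor in parentheses is at most $\frac12$. By induction $\varrho_n\le2e^{-\lambda nT}$. Summing~\eqref{run} over $k$ shows that the controller has rate $\lambda$.

\emph{The loss.} Let $\varepsilon:=\|K\|\le1$. Our bounds will be uniform in $v_0$, so by~\eqref{affine} we may assume $|v_0|<1$. Let $Q_j$, $I_j$ and $d_j$ be the averages of $q$, $I$ and $q-\bar q$ over $B_j$. We split $\sum_{j\le n}Q_j$ into three parts.

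At most $n$ runs start before time $nT$. By~\eqref{finite} on the horizon $T^2$, the young blocks therefore contribute at most $n\big(C_0/(\lambda_0T)+C_T\varepsilon\big)$ in expectation.

Each block satisfying (b) ends a run of more than $T$ blocks. These blocks contribute at most $n/T$.

Call the remaining blocks \emph{quiet}. We have $2(I-q)=v\cdot(e-w)-\sqrt{\Delta_v\Delta_w}$, so $|I-q|\le2\sqrt{\bar q}$. On a quiet block this gives $|Q_j-I_j|\le2/\sqrt T$, and also $|Q_j-d_j|\le1/T$. Moreover $\nu_j=\Delta W_j-2aTd_j$, where $\Delta W_j$ is the increment of $W$ over $B_j$. Hence
\begin{equation}\label{quiet}
Q_j=Q_j^2+Q_j(1-Q_j)\le\frac{\nu_j^2}{4a^2T^2}+\frac{|\Delta W_j|}{aT}+\frac4{\sqrt T}+I_j(1-I_j).
\end{equation}
The last quiet block among $B_1,\dots,B_n$ is old, so (a) fails at its left endpoint. The first term on the right of~\eqref{quiet}, summed over the earlier quiet blocks, is thus at most $n\lambda'/(2a^2)$. The last quiet block contributes at most $1$. Altogether,
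\begin{equation}\label{total}
\limsup_{t\to\infty}\E\av q_t\le\frac\lambda{2a^2}+\frac\delta2+\frac C{\sqrt T}+C_T\varepsilon+\limsup_{n\to\infty}\frac1n\sum_{j\le n}\E\,I_j(1-I_j),
\end{equation}
with $C$ independent of $T$. Fix $T$ so large that also $C/\sqrt T\le\delta/4$.

It remains to show that the last term of~\eqref{total} tends to zero with $\varepsilon$. We have
\[
I_j(1-I_j)\le\frac1T\int_{B_j}I(1-I)\,dt+\operatorname{osc}_{B_j}I.
\]
The function $I(1-I)$ vanishes where $\Gamma$ does. By \textbf{F3} and~\eqref{budget}, $\limsup_t\E\av{I(1-I)}_t$ tends to zero with $\varepsilon$. By~\eqref{dI} and Doob's inequality,
\[
\E\operatorname{osc}_{B_j}I\le2\varepsilon T+\E\int_{B_j}h\,dt+4\Big(\E\int_{B_j}a^2(z+\zeta)^2I^2dt\Big)^{1/2}.
\]
By~\eqref{budget} and the Cauchy--Schwarz inequality, the upper limit of the averages of these quantities is at most $8\varepsilon T+4\sqrt{6\varepsilon T}$. This completes the proof.
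\end{proof}

For completeness, we give simple controllers which can serve as $u^\circ$.

\begin{proposition}\label{prop:example}
For every $\lambda\in(0,\eta M/2)$ there is a controller with rate $\lambda$.
\end{proposition}
\begin{proof}
Repeat the following cycle. Keep $u=0$ until $Y$ has fallen by $1$ from its value at the start of the cycle, and then apply $u=U$ for a time $\pi/U$.

Consider the first cycle with $K=0$, and let $\tau$ be the waiting time. For $t\le\tau$, the diagonal entries of the solution of~\eqref{linear} are $(1-q_0)e^{aY_t-a^2t/2}$ and $q_0e^{-aY_t-a^2t/2}$. Let
\[
c:=\sqrt{a^2-2\lambda},\qquad V(q):=e^{-a/2}(1-q)+e^{a/2}q.
\]
Since $\E_{\mathbb Q}e^{-c^2\tau/2}=e^{-c}$, we get
\begin{equation}\label{cycle}
\E\big(e^{\lambda\tau}V(1-q_\tau);\ \tau<\infty\big)=e^{-c}V(q_0),\qquad\E(q_t;\ t<\tau)\le e^{a-a^2t/2}.
\end{equation}
The pulse multiplies the conditional mean of $v$ by $e^{\pi R}+O(1/U)$, and $e^{\pi R}$ exchanges $q$ and $1-q$. Let $\tau_n$ be the end of the $n$th cycle, with $\tau_0=0$. As $V$ is bounded above and below by positive constants,
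\[
\E(e^{\lambda\tau_n};\ \tau_n<\infty)\le C\big(e^{-c}(1+C/U)\big)^n.
\]
This is summable when $U$ is large. By~\eqref{cycle} and Markov's inequality, a cycle starting at time $s\le t$ contributes at most $Ce^{-\lambda(t-s)}$ to the conditional mean of $q_t$. Summing over the cycles gives $\E q_t\le Ce^{-\lambda t}$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} and Proposition~\ref{prop:example} determine the trade-off exactly.

\begin{corollary}
Let $\eta<1$, $0<\lambda<\eta M/2$ and $v_0\in\B$. Let $K$ be the offset $\gamma R$, or the relaxation~\eqref{thermal} with fixed $m\le0$. Write $J(u,\gamma):=\limsup_t\E^K_{v_0}\av q_t$. Then
\[
\inf_u\ \liminf_{\gamma\downarrow0}J(u,\gamma)=\inf_u\ \limsup_{\gamma\downarrow0}J(u,\gamma)=\frac\lambda{2\eta M},
\]
where the infima are taken over all controllers with rate $\lambda$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:lower} concerns rates in mean and bounded inputs. It makes no claim about controllers which converge exponentially only in the almost sure sense, or about the white-noise inputs of~\cite{CSR}. The assumption $\eta<1$ is used only in~\eqref{Theta}, and we do not know whether it can be removed.
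\end{remark}

\section{Conclusion}
The feedbacks of~\cite{LAM20} tolerate large parameter errors, but the filter on which they rely acts as an integrator. Under a weak unmodelled perturbation which moves the target, their long-run infidelity is close to $\min\{q_*,\frac12\}$. Part of this loss cannot be designed away. With inefficient detection and bounded inputs, convergence in mean at a rate $\lambda<\eta M/2$ costs exactly $\lambda/(2\eta M)$ in long-run fidelity, in the limit of weak spontaneous emission. It remains to determine this cost for spin-$J$ systems, and to attain it without exact knowledge of the unperturbed parameters.

\end{document}
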